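# Sharp Sample Complexity of Unified Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Unified Fine-Tuning (UFT) starts rollouts from a partial solution, called a hint, and adds the log-likelihood of the hint to the reinforcement learning objective. On a search tree with branching factor $B$, height $H$ and reward gap $\Delta$, Liu, Farina and Ozdaglar (2025) state that UFT reaches 50% pass@1 after exploring $O(BH^5\log^2B/\Delta^2)$ leaves. We prove that the same training loop, with retuned hyperparameters, needs only $O(BH^3\log B)$ leaves on every problem. This is tight up to logarithms when the log-likelihood weight is small. We also give matching necessary and sufficient conditions on the hint schedule. They lead to a variant that explores $BH$ leaves, which is optimal up to a constant among methods that use hints only as starting points. Finally, we show that without the log-likelihood term the original algorithm can need $2^{\Omega(\sqrt H)}$ iterations. In particular, the earlier theorem does not hold on the whole parameter range for which it was stated.

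> “登高必自卑。”
> "To climb high, one must begin from below."
> *The Doctrine of the Mean*

## 1 Introduction

A student with a worked solution can cover its last line and try to finish it, then cover two lines, and so on. The student also reads the lines that remain visible. UFT (Liu et al., 2025) has a counterpart of each habit.

- **Exploration with a hint.** Rollouts start from a prefix of a correct solution, and a verifier scores the final answer.
- **Supervision on the hint.** A small log-likelihood term raises the probability of that prefix.

Liu et al. show that reinforcement fine-tuning without hints needs $\Omega(B^H)$ leaves, and they give a polynomial bound for UFT. Their analysis does not determine the right polynomial. It treats only uniformly sampled hint lengths, and it draws no benefit from the log-likelihood term. We address all three points.

The closest later result is PrefixRL (Setlur et al., 2026), which obtains a $T^{-1/2}$ rate in the number $T$ of policy updates, as Liu et al. do. We instead bound the *total* failure probability over training by a quantity independent of $T$. Appendix A discusses other related work.

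### 1.1 Contribution

1. **A Sharp Bound for the Original Algorithm.** We reduce the number of explored leaves from $O(BH^5\log^2B/\Delta^2)$ to $O(BH^3\log B)$, for arbitrary rewards and any number of correct solutions (Theorem 4.4). The exponent 3 is tight.
2. **Necessity of Supervision.** We construct a problem on which hints alone take $2^{\Omega(\sqrt H)}$ iterations, while UFT takes $O(H^2\log H)$ (Theorem 4.3).
3. **A Characterization of Hint Schedules.** For every learning rate, we give matching conditions for last-iterate success (Theorem 4.5). Uniform, cosine-binomial and descending schedules need about $H^2$, $H^{3/2}$ and $H$ iterations. The last schedule attains the lower bound of Theorem 4.2.

## 2 Preliminaries

**Notation.** Write $[B]=\{1,\dots,B\}$ and $z_+=\max\{z,0\}$. Logarithms are natural. For a sum $X$ of independent Bernoulli variables with mean $\mu$, we use the Chernoff bounds $\Pr(X\le\mu/2)\le e^{-\mu/8}$ and $\Pr(X\ge2\mu)\le e^{-\mu/3}$.

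**Search Tree.** A problem is a complete $B$-ary tree of height $H$, with $B\ge2$, whose leaves carry deterministic rewards $\mathcal R(s)\in[0,1]$. Action $a$ leads from $s$ to $\mathcal T(s,a)$. A leaf is *correct* if it has the largest reward $V^*$. The dataset provides a path $(s_0^*,a_0^*,\dots,s_H^*)$ from the root to a correct leaf, and we call its nodes *hint nodes*.

The pass@1 of a policy is the probability that its trajectory from the root ends at a correct leaf. For an algorithm, we also average over the randomness of training. Explored leaves are counted with repetition.

**Softmax Policy.** Policies have the form $\pi(a\mid s)\propto e^{\theta(s,a)}$. The reference policy $\pi^{\rm ref}$ has parameter $\theta^{\rm ref}$. Set
$$M=\|\theta^{\rm ref}\|_\infty,\qquad L=\log B+2M,\qquad \mathcal K=\sum_{h<H}\log\frac1{\pi^{\rm ref}(a_h^*\mid s_h^*)}.$$
Then $\pi^{\rm ref}(a\mid s)\ge e^{-L}$ and $\mathcal K\le HL$. Bounds written with $\log B$ in place of $L$ treat $M$ as a constant, as in Liu et al.

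## 3 Unified Fine-Tuning

### 3.1 Algorithm Outline

Fix a learning rate $\eta>0$ and a coefficient $\beta\ge0$, and write $\lambda=\eta\beta$. Training starts at $\theta^{(0)}=\theta^{\rm ref}$. Iteration $t=0,\dots,T-1$ uses the time-$t$ policy $\pi^{(t)}$ as follows.

- Draw a hint length $l$ uniformly from $\{0,\dots,H\}$ and sample a trajectory from $s_l^*$. Its non-leaf nodes are *expanded*.
- For each expanded $s$ and each action $a$, sample an independent *completion* from $\mathcal T(s,a)$. Let $\tilde Q(s,a)$ be its reward, and let $\tilde A(s,a)=\tilde Q(s,a)-\sum_b\pi^{(t)}(b\mid s)\tilde Q(s,b)$.
- Set $\theta^{(t+1)}=\theta^{(t)}+\eta\nabla_\pi\mathcal J(\pi^{(t)})$, where

$$\mathcal J(\pi)=\sum_{s\text{ expanded}}\Big(\sum_a\pi(a\mid s)\tilde A(s,a)-\beta\,\mathrm{KL}\big(\pi(\cdot\mid s)\,\|\,\pi^{\rm ref}(\cdot\mid s)\big)\Big)+\beta\sum_{h<l}\log\pi(a_h^*\mid s_h^*).$$

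This is the training loop of Algorithm 2 in Liu et al., which we call the *original algorithm*. Each iteration explores at most $BH$ leaves, and $BH/2$ in expectation.

Adding a constant to all logits of a node does not change the policy. Up to such constants, the update is
$$\theta(s,\cdot)\leftarrow(1-\lambda)\theta(s,\cdot)+\lambda\theta^{\rm ref}(s,\cdot)+\eta\tilde Q(s,\cdot)\qquad\text{for expanded }s,\tag{1}$$
$$\theta(s_h^*,a_h^*)\leftarrow\theta(s_h^*,a_h^*)+\frac{\lambda}{\pi(a_h^*\mid s_h^*)}\qquad\text{for }h<l.\tag{2}$$
We call (2) a *supervised step*.

Theorem 4.5 and Corollary 4.6 also allow three variations.

- **Other schedules.** The hint lengths form any sequence chosen in advance.
- **Local expansion.** Only $s_l^*$ is expanded (if $l<H$), so an iteration explores at most $B$ leaves.
- **Greedy completions.** Completions and the returned policy take the largest logit, with ties broken by index.

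### 3.2 The Log-Likelihood Term as a Barrier

For $h<H$ and $a\ne a_h^*$, define the *margin* and the *log-odds*
$$x_h(a)=\theta(s_h^*,a_h^*)-\theta(s_h^*,a),\qquad y_h=-\log\sum_{a\neq a_h^*}e^{-x_h(a)}.$$
Then $1/\pi(a_h^*\mid s_h^*)=1+e^{-y_h}$ and $x_h(a)\ge y_h$.

**Lemma 3.1.** *If $\lambda>0$, then $y_h\ge\log\lambda$ immediately after any supervised step at $s_h^*$.*

*Proof.* The step maps $y$ to $y+\lambda+\lambda e^{-y}$, and $\lambda e^{-y}=e^{\log\lambda-y}\ge\log\lambda-y$. ∎

Thus one supervised step cuts the deficit of the hint action to at most $\log(1/\lambda)$, however long the rewards have pushed against it.

**Remark.** With a large $\lambda$, supervised steps alone memorize the solution and no leaf is needed. Counting leaves is therefore informative only when the total weight $\lambda T$ is small. The tuning of Liu et al. has $\lambda T=O(1)$. All our upper bounds allow $\lambda T$ to be arbitrarily small.

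## 4 Theoretical Justification

We give two lower bounds first, and then the guarantees for UFT.

**Definition 4.1 (Sub-Optimality Gap).** A problem has gap $\Delta\in(0,1]$ if every incorrect leaf has reward at most $V^*-\Delta$.

Call an algorithm *reset-only* if it uses the solution only as follows. In each episode it chooses $l$ and is placed at $s_l^*$ without being told the actions that lead there. It then acts until it reaches a leaf, and sees the reward. It may recognize nodes it has visited before. UFT with $\beta=0$ is reset-only.

**Theorem 4.2 (Lower Bound).** *If a reset-only algorithm explores at most $N<\frac{(B-1)H-1}{2}$ leaves, then its pass@1 is below 50% on some problem with $\Delta=1$ and a uniform reference policy.*

Without supervision, the original algorithm can be far slower than this.

**Theorem 4.3 (Hints Alone Do Not Suffice).** *For every $H\ge200$ and $\eta>0$, there is a problem with $B=2$, $\Delta=1/4$, $M=H$ and one correct leaf on which the following holds. Run the original algorithm with $\beta=0$, or with any sufficiently small $\beta>0$. With probability at least $0.99$, every iterate $\pi^{(t)}$ with $t\le2^{\sqrt H/14}$ has pass@1 below $e^{-H}$.*

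The formal theorem of Liu et al. allows every $\beta\le\Delta/(12(H+1)^2L)$. It asserts 50% pass@1 after
$$T_{\rm LFO}=\big(12(H+1)^2(L+7)/\Delta\big)^2$$
iterations, and its proof takes $\eta=T_{\rm LFO}^{-1/2}$. On our problem $T_{\rm LFO}=O(H^6)$, so the assertion fails for large $H$ and very small $\beta$.

The gap is in their "Difference Decomposition" step. There, the reciprocal of a time-dependent visiting probability is replaced by its upper bound $H+1$, inside a sum whose terms can be negative. Our main theorem avoids this by bounding only nonnegative terms.

**Theorem 4.4 (Informal).** *On every problem, for small $\lambda>0$ outside a finite set and all small enough $\beta$, the original algorithm with $\eta=\lambda/\beta$ satisfies*
$$\sum_{t<T}\mathbb E\big[1-\text{pass@1}(\pi^{(t)})\big]\le(H+1)(\mathcal K+2+\log H).$$
*Hence a uniformly chosen iterate reaches 50% pass@1 after $O(BH^3L)$ leaves, with no dependence on $\Delta$.*

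The formal version is in Appendix D. If we also keep the rule of Liu et al. for selecting an iterate, then $T\le\sqrt{T_{\rm LFO}}$ suffices.

The learning rate in this bound can be very large. For rewards on a grid, such as the values $\{0,0.1,1\}$ used in UFT, the formal version also gives explicit hyperparameters of polynomial size, with $O(BH^2\log H)$ iterations.

We now turn to arbitrary learning rates and to the last iterate. The *$n$-staircase from $h$* is the word $h^n(h-1)^n\cdots0^n$, where $j^n$ denotes $n$ copies of $j$. A hint sequence *contains* a word if the word is a subsequence of it, not necessarily contiguous.

**Theorem 4.5 (Hint Schedules).** *Suppose $0<\lambda\le(10BH^2T)^{-6}$, and let $\nu=\frac{\log(1/\lambda)}{\eta\Delta}$. Fix a hint sequence of length $T$. The following hold with or without local expansion.*

*(i) Suppose $2\beta(L+\log(1/\lambda))\le\Delta$ and the sequence contains the $\lceil4\nu\rceil$-staircase from $H$. With greedy completions, the last iterate has pass@1 equal to $1$ on every problem. With sampled completions and one correct leaf, it has pass@1 at least $0.9$ with probability at least $0.9$.*

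*(ii) There is a problem with gap $\Delta$, one correct leaf and $M=\frac12\log(1/\lambda)$ on which the following holds for both kinds of completion. If the sequence does not contain the $\lceil\nu/6\rceil$-staircase from $H-1$, then with probability at least $0.9$ every iterate has pass@1 at most $0.1$.*

With $n=\lceil\nu\rceil$, Lemma E.3 turns these conditions into worst-case iteration counts. The second row is the schedule from the experiments of Liu et al., annealed from 1 to 0.

| Hint schedule | Necessary | Sufficient |
|---|---|---|
| Uniform | $\Omega(nH^2)$ | $O(nH^2)$ |
| Cosine-binomial | $\Omega(nH^{3/2})$ | $O((n+\log H)H^{3/2})$ |
| Descending | $\Omega(nH)$ | $O(nH)$ |

Take $\lambda$ inverse polynomial, so that $M$ in (ii) is logarithmic. The first row shows that the original algorithm needs $\Omega(BH^3)$ leaves in expectation, whatever the learning rate. So Theorem 4.4 is tight up to logarithms. The same row gives $\tilde O(BH^3/\Delta)$ leaves for the last iterate at $\eta=1$, when there is one correct leaf.

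An exactly descending schedule never pushes against the hint action. It therefore also works at $\beta=0$, where it matches Theorem 4.2 up to a constant.

**Corollary 4.6.** *Use the hints $H-1,\dots,0$, local expansion and greedy completions, with $\eta>4M/\Delta$ and $0\le\beta\le1/\eta$. On every problem, UFT reaches pass@1 equal to $1$ after $BH$ leaves.*

## 5 Conclusion and Limitations

With a small supervised weight, the original UFT algorithm has sample complexity $\tilde\Theta(BH^3)$, and its log-likelihood term is needed for any polynomial bound. A descending schedule with local, greedy evaluation reduces the cost to $BH$.

As in Liu et al., the theory concerns one problem and a tabular policy. The learning rates in Theorem 4.4 are large. The rate for sampled completions with several correct leaves and $\eta\le1$ remains open. Theorems 4.3 and 4.5(ii) use non-uniform reference policies, and Theorem 4.3 does not rule out the earlier bound when $\beta$ is near the top of its stated range.

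## A Related Work

**Hints for Reasoning.** Xi et al. (2024) train on solution prefixes without a supervised term. The model, the update rule and the cosine-binomial schedule used here are due to Liu et al. (2025). Setlur et al. (2026) analyze a natural policy gradient method with a fitted critic. They allow function approximation, which we do not. Their update is different, so Theorem 4.3 does not contradict their bound. Zhang et al. (2025) prove a near-linear rollout bound for a method that stores and replays successful suffixes in a random walk model.

**Backward Curricula.** Restart distributions go back to Kakade and Langford (2002), and solving levels from last to first goes back to Bagnell et al. (2003). Salimans and Chen (2018) and Resnick et al. (2018) apply this idea to a single demonstration. Resnick et al. also find, in a Markov chain approximation, that uniform starts cost an extra factor of the horizon. Corollary 4.6 is this backward induction carried out with the UFT update, and we do not claim its idea as new. Theorem 4.5 adds that arbitrary other updates may be interleaved with the backward pass, and that such a pass is necessary.

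**Proof Techniques.** Lemma 3.1 is a one-sided form of the log-barrier effect studied by Agarwal et al. (2021). The potential in Appendix D.3 is a weighted halving argument (see Littlestone, 1988). Li et al. (2021) use delays that compound along a chain to bound plain softmax policy gradient from below. Laroche and Tachet des Combes (2021) show that on-policy state weighting slows unlearning. Theorem 4.3 shares these themes, but in it every hint node is restarted with probability $1/(H+1)$ and every action is evaluated at each visit.

## B Proof of Theorem 4.2

Choose $a_0^*,\dots,a_{H-1}^*$ independently and uniformly. Give reward 1 to $s_H^*$ and 0 to all other leaves. After each action, tell the algorithm whether it is still on the hint path. This determines the rewards and which visited nodes coincide, so it can only help. View the evaluation of the returned policy as one more episode, started at the root.

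If $i$ wrong actions have been tried at $s_h^*$ and $a_h^*$ has not, then a new action is right with conditional probability $1/(B-i)$. The feedback therefore has the same law as in the following experiment. Draw independent $U_h$ uniformly from $\{0,\dots,B-1\}$, and declare the $(U_h+1)$-th distinct action tried at $s_h^*$ to be right.

If the evaluation succeeds, then $U_h$ wrong actions have been tried at $s_h^*$ for every $h$. Each training episode leaves the hint path at most once, and a successful evaluation never leaves it. So success implies $S:=\sum_hU_h\le N$.

Let $K=(B-1)H$. The variable $S$ is symmetric about $K/2$ and takes every value in $\{0,\dots,K\}$ with positive probability. Since $N+1<K-N$, the events $S\le N$ and $S\ge K-N$ are disjoint, equally likely and not exhaustive. Hence $\Pr(S\le N)<1/2$, and some problem has pass@1 below $1/2$. ∎

## C Proof of Theorem 4.3

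### C.1 Open and Closed Nodes

This subsection is also used for Theorem 4.5(ii). In both constructions, $s_H^*$ has reward 1. All leaves reached by leaving the hint path at $s_h^*$ share one *exit reward*, and the non-hint actions at $s_h^*$ have equal reference logits. By (1) and (2), those actions always share one margin $x_h$.

Fix $W>0$. Call $s_h^*$ *open* if $x_h\ge W$ and *closed* if $x_h\le-W$. In the *forced process*, every trajectory and completion follows the hint at open nodes and exits at closed nodes. All other draws are unchanged.

An iteration makes at most $H^2$ draws at hint nodes, and each violates the forced rule with conditional probability at most $Be^{-W}$. Greedy choices never violate it. So the true and forced processes can be coupled to agree for $T$ iterations, except with probability
$$BH^2Te^{-W}.\tag{3}$$

Call an expansion of $s_h^*$ *rewarded* if its completion from $s_{h+1}^*$ ends at $s_H^*$.

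**Lemma C.1.** *In the forced process, suppose each of $s_{h_0}^*,\dots,s_{H-1}^*$ is closed as long as it has had fewer than $n$ rewarded expansions. If $s_{h_0}^*$ is not closed at time $t$, then the first $t$ hints contain $(H-1)^n\cdots(h_0+1)^n$, followed by $0^n$ when $h_0=0$.*

*Proof.* Let $\tau_h$ be the iteration of the $n$-th rewarded expansion of $s_h^*$. The node $s_h^*$ is closed in all iterations up to and including $\tau_h$. For $h>h_0$, every rewarded expansion of $s_{h-1}^*$ therefore comes after $\tau_h$.

It follows that $\tau_{H-1}<\dots<\tau_{h_0}<t$, and that these groups of $n$ expansions occur in descending order of height. It also follows that, for $h>h_0$, the parent of $s_h^*$ is closed through iteration $\tau_h$. A hint node with a closed parent, or the root, is expanded only when the hint ends there. ∎

To find a word in a hint sequence, one can scan from left to right and match the next letter whenever possible. For uniform hints, this shows
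$$\Pr(\text{the first }T\text{ hints contain a given word of length }N)=\Pr\big(\mathrm{Bin}(T,\tfrac1{H+1})\ge N\big).\tag{4}$$

### C.2 The Construction

The idea is to make a node learn a wrong action while it is visited often, and then unlearn it while it is visited rarely. Each such node doubles the delay.

Set $W=H$, $m=\lfloor\sqrt H/14\rfloor$, $k=96m$ and $g=1/(2m)$. Starting at the root, divide the non-leaf hint nodes into blocks $m,m-1,\dots,0$.

- Block $j\ge1$ consists of $k-1$ *corridor* nodes, then *gate $j$*, then *trap $j$*.
- Block 0 consists of the remaining $b=H-m(k+1)\ge H/2$ nodes. Its first node is *trap 0*.

Define
$$n_0=\lceil H/\eta\rceil,\quad u_j=2^j\Big\lfloor\frac{(b-1)n_0}2\Big\rfloor,\quad T_j=(H+1)u_j,\quad v_j=8mu_j,\quad \gamma_j=\frac H{\eta v_j}.$$
Then $u_j\ge\max\{H/\eta,H/5\}$, and so $\gamma_j\le g/4$. The rewards and reference margins are as follows.

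| Node | Exit reward | Reference margin |
|---|---|---|
| Corridor | $0$ | $2H$ |
| Gate $j$ | $jg+\gamma_j$ | $2H$ |
| Trap $j\ge1$ | $jg$ | $-2H$ |
| Block 0 | $0$ | $-2H$ |

We realize these margins by logits $\pm H$ and set all other logits to 0. Every incorrect leaf has reward below $3/4$, so $\Delta=1/4$ is a gap.

### C.3 Doubling the Delay

Let $\beta=0$ and consider the forced process. An expansion changes $x_h$ by $\eta(\tilde Q(s_h^*,a_h^*)-\text{exit reward})$. In particular, corridor nodes stay open forever.

We show by induction on $j$ that, outside events of small probability, *trap $j$ is closed at all times $t\le T_j$*.

**Base case.** In block 0, a margin changes only at a rewarded expansion, and then it rises by $\eta$. So Lemma C.1 applies with $n=n_0$. The required word has length $(b-1)n_0\ge2u_0$. By (4), it appears among the first $T_0$ hints with probability at most $e^{-u_0/3}$.

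**Before time $T_{j-1}$.** Trap $j-1$ is closed, so a completion from the hint child of trap $j$ exits in block $j-1$. Its reward is at most $(j-1)g+g/4$. Each expansion of trap $j$ thus lowers its margin by at least $\eta g/2$, and the trap stays closed.

While trap $j$ is closed, each expansion of gate $j$ lowers the gate's margin by exactly $\eta\gamma_j=H/v_j$. The gate is therefore open during its first $v_j$ expansions, and in each of these iterations the trap is expanded too. After $3v_j$ expansions the gate is closed.

The gate is expanded whenever the hint ends at the gate or in its corridor. The number of such iterations before $T_{j-1}$ is binomial with mean $ku_{j-1}=6v_j$. It is at least $3v_j$, except with probability $e^{-6v_j/8}\le e^{-u_0/3}$. In that case, at time $T_{j-1}$ the gate is closed and the trap has margin at most
$$-2H-\eta gv_j/2=-2H-2\eta u_j.$$

**From time $T_{j-1}$ to $T_j$.** Except with probability $e^{-u_j/3}$, at most $2u_j$ of the first $T_j$ hints end at trap $j$. While the gate is closed, only these iterations expand the trap, and each raises its margin by at most $\eta$. While the trap is closed, the gate's margin cannot rise. By induction on time, both remain closed through $T_j$. This completes the induction on $j$.

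### C.4 Compute Probability

We have $T_m\ge2^{m+1}\ge2^{\sqrt H/14}$. While trap $m$ is closed, pass@1 is at most $1/(1+e^H)<e^{-H}$. Adding (3) to the exceptional probabilities gives
$$(2m+1)e^{-H/15}+2H^2\,2^{\sqrt H/14}e^{-H}<0.01\qquad(H\ge200).$$
This proves the case $\beta=0$.

In $\lfloor2^{\sqrt H/14}\rfloor$ iterations there are finitely many possible sequences of draws. The probability of each sequence, and the iterates it produces, are continuous in $\beta$. Both inequalities above are strict, so the conclusion persists for all sufficiently small $\beta>0$. ∎

## D Proof of Theorem 4.4

Let $f^{(t)}(s)$ be the probability that $\pi^{(t)}$, started at $s$, ends at an incorrect leaf. Put $F=\sum_{t<T}\mathbb Ef^{(t)}(s_0^*)$.

**Theorem D.1 (Formal).** *Run the original algorithm for $T$ iterations with $0<\lambda\le e^{-L-2}/T$ and $\beta=\lambda/\eta$.*

*(a) For all but finitely many such $\lambda$, and all sufficiently large $\eta$,*
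$$F\le C:=(H+1)(\mathcal K+2+\log H).$$
*The excluded values depend only on $T$ and the set of reward values. The threshold for $\eta$ depends only on these, $\lambda$ and $L$.*

*(b) Suppose all rewards are multiples of $\rho\in(0,1]$, that $10T^3\lambda\log(1/\lambda)\le\rho$, and that $\eta=10\log(1/\lambda)/(\lambda\rho)$. Then*
$$F\le C:=B(H+1)^2(2+\log H).$$

*In either case, a uniformly chosen iterate among $\pi^{(0)},\dots,\pi^{(T-1)}$ has pass@1 at least $1-C/T$. If $T\ge6C/\Delta$, the selection rule of Liu et al. gives pass@1 at least $1/2$.*

In (b), both $\eta$ and $1/\beta$ can be taken polynomial in $T$, $e^L$ and $1/\rho$.

The proof has three steps:

1. The KL term separates the actions that are tied with the hint action from all others.
2. If the hint action falls behind, the next supervised step makes it dominant for the rest of training.
3. A tied action that fails more often than the hint action soon stops being tied.

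### D.1 Tied Actions

Fix $h<H$, and write $a^*=a_h^*$ and $q(a)=\pi^{\rm ref}(a\mid s_h^*)$. At the $i$-th expansion of $s_h^*$, let $\xi_i(a)=\tilde Q(s_h^*,a^*)-\tilde Q(s_h^*,a)$. After $k$ expansions, put
$$D(a)=\sum_{i\le k}(1-\lambda)^{k-i}\xi_i(a),\qquad\text{so that }|D(a)|\le T.$$
By (1) and (2), $\pi(\cdot\mid s_h^*)$ is proportional to the weights
$$w(a^*)=q(a^*)e^{c},\qquad w(a)=q(a)e^{-\eta D(a)}\quad(a\ne a^*).\tag{5}$$
Here $c\ge0$ starts at 0. It is multiplied by $1-\lambda$ at each expansion and increases by $\lambda/\pi(a^*\mid s_h^*)$ at each supervised step.

**Lemma D.2.** *In both cases of Theorem D.1 there is a number $Z\ge1$ with*
$$\lambda e^{Z-L-2}\ge\eta T+Z.\tag{6}$$
*There is also a set $A\ni a^*$ of tied actions, determined by the past samples and initially equal to $[B]$, with these properties.*

1. *We have $\eta|D(a)|\le1$ for $a\in A$, and $\eta|D(a)|\ge Z$ for $a\notin A$.*
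2. *A tied action leaves $A$ at any expansion where $\xi_i(a)\ne0$.*
3. *In case (a), $D=0$ on $A$, and no action re-enters $A$. In case (b), an action that leaves $A$ has $\eta D(a)\le-Z$ at some time before it re-enters.*

The proof is in Appendix D.5.

### D.2 Locking

Call the node *behind* if $\eta D(a)\le-Z$ for some $a$. Call it *locked* once it has received a supervised step while behind. By (6), $e^{L-Z}\le\lambda\le1/T$.

Suppose the node is not behind. By (5) and property 1, the untied actions have total probability at most $e^{L-Z}\le1/T$. Also $\pi(a^*\mid s_h^*)\ge q(a^*)/e\ge e^{-L-1}$. Hence $c\le\lambda Te^{L+1}\le1$ until the node locks.

At the locking step, some action $a$ gives
$$1/\pi(a^*\mid s_h^*)\ge w(a)/w(a^*)\ge e^{Z-L-1}.$$
Since $(1-\lambda)^T\ge1/2$, at all later times up to $T$ we have
$$c\ge\tfrac12\lambda e^{Z-L-1}\ge\eta T+Z.$$
By (5), a locked node gives total probability at most $e^{L-Z}\le1/T$ to the actions other than $a^*$.

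Let $R_h$ count the times $t<T$ at which the node is behind and unlocked. At each such time it locks with probability $\Pr(l>h)=(H-h)/(H+1)$. It locks at most once, so
$$\mathbb ER_h\le\frac{H+1}{H-h},\qquad\sum_{h<H}\mathbb ER_h\le(H+1)(1+\log H).\tag{7}$$

### D.3 Difference Decomposition

Let $d_t(a)=\big(f^{(t)}(\mathcal T(s_h^*,a))-f^{(t)}(s_{h+1}^*)\big)_+$. Then $0\le d_t(a)\le1$ and $d_t(a^*)=0$. Write $A_t$ for the tied set at time $t$. By Appendix D.2,
$$f^{(t)}(s_h^*)-f^{(t)}(s_{h+1}^*)\le\sum_a\pi^{(t)}(a\mid s_h^*)d_t(a)\le\frac1T+\mathbf 1\{\text{behind and unlocked}\}+G_t,\tag{8}$$
where
$$G_t=\mathbf 1\{\text{unlocked}\}\sum_{a\in A_t}\pi^{(t)}(a\mid s_h^*)d_t(a).$$

Condition on the past. With probability $1/(H+1)$, the hint ends at $s_h^*$. In that event, with probability at least $d_t(a)$, the completion for $a$ is incorrect while the completion for $a^*$ is correct. By property 2,
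$$\Pr(a\notin A_{t+1}\mid\text{past})\ge\frac{d_t(a)}{H+1}\qquad\text{for }a\in A_t.\tag{9}$$

**Case (a).** By (5) and property 3, $\pi^{(t)}(a\mid s_h^*)\le q(a)/q(A_t)$ for $a\in A_t\setminus\{a^*\}$. We use $A_{t+1}\subseteq A_t$, the inequality $-\log(1-z)\ge z$, and (9) to get
$$\mathbb E\Big[\log\frac{q(A_t)}{q(A_{t+1})}\,\Big|\,\text{past}\Big]\ge\mathbb E\Big[\frac{q(A_t\setminus A_{t+1})}{q(A_t)}\,\Big|\,\text{past}\Big]\ge\frac{G_t}{H+1}.$$
Since $q(A_0)=1$ and $q(A_T)\ge q(a^*)$, summing over $t$ gives
$$\sum_{t<T}\mathbb EG_t\le(H+1)\log\frac1{q(a^*)}.$$
Now sum (8) over $t$ and $h$. Using $f^{(t)}(s_H^*)=0$ and (7),
$$F\le H+(H+1)(1+\log H)+(H+1)\mathcal K\le C.$$

**Case (b).** By property 3, each action leaves $A$ at most $1+R_h$ times while the node is unlocked. By (9),
$$\sum_{t<T}\mathbb EG_t\le(H+1)(B-1)(1+\mathbb ER_h).$$
Summing (8) and using (7) gives $F\le B(H+1)\sum_h(1+\mathbb ER_h)\le C$.

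### D.4 Compute Probability

The claim about a uniformly chosen iterate follows from $F\le C$.

The selection rule of Liu et al. estimates the expected reward $V_t$ of each of the $T+1$ iterates from $N=\lceil72\log(14(T+1))/\Delta^2\rceil$ rollouts. It returns the index $\hat t$ with the largest estimate. By Hoeffding's inequality, all estimates are within $\Delta/12$ of their means with probability at least $6/7$. On that event,
$$\Delta f^{(\hat t)}(s_0^*)\le V^*-V_{\hat t}\le\min_t(V^*-V_t)+\frac\Delta6\le\min_tf^{(t)}(s_0^*)+\frac\Delta6.$$
Hence $\mathbb Ef^{(\hat t)}(s_0^*)\le\frac17+\frac16+\frac C{T\Delta}<\frac12$ when $T\ge6C/\Delta$. In case (a), $C\le(H+1)^2(L+1)$, so $\lceil6C/\Delta\rceil\le\sqrt{T_{\rm LFO}}$. ∎

### D.5 Omitted Proofs

*Proof of Lemma D.2.* **Case (a).** There are finitely many nonzero polynomials of degree less than $T$ whose coefficients are differences of two reward values. Exclude those $\lambda$ for which $1-\lambda$ is a root of one of them. For any other $\lambda$, there is $\zeta>0$ such that all these polynomials have absolute value at least $\zeta$ at $1-\lambda$.

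Let $A$ consist of the actions whose $\xi_i(a)$ have all been zero, and let $Z=\eta\zeta$. Properties 1–3 follow directly. Both $Z\ge1$ and (6) hold for all large $\eta$.

**Case (b).** Let $Z=5\log(1/\lambda)$. Then $\eta\lambda\rho=2Z$ and $2ZT^3\lambda\le\rho$. Inequality (6) follows from
$$\eta T+Z\le2\eta T\le2\lambda^{-2}\le\lambda^{-3}\le\lambda e^{Z-L-2}.$$

For an action $a$, define
$$I_k=\sum_{i\le k}\xi_i(a),\qquad J_k=\sum_{i\le k}(k-i)\xi_i(a).$$
Both are multiples of $\rho$, and $J_{k+1}=J_k+I_k$. Call $a$ tied when $I_k=J_k=0$. A tied action then leaves $A$ exactly when its next $\xi_i(a)$ is nonzero, which gives property 2.

Since $|(1-\lambda)^j-1+j\lambda|\le j^2\lambda^2$, we have
$$\eta\,|D(a)-(I_k-\lambda J_k)|\le\eta\lambda^2T^3\le1.$$
Moreover $\lambda|J_k|\le\lambda T^2\le\rho/2$. For an untied action it follows that $|I_k-\lambda J_k|\ge\lambda\rho$, so $\eta|D(a)|\ge2Z-1\ge Z$. This proves property 1. It also shows that $I_k<0$ implies $\eta D(a)\le-Z$.

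Finally, suppose $a$ is tied after $k_0$ expansions, leaves at the next one, and is tied again after $k_1$ expansions. Then $I_{k_0+1}\ne0$, while $\sum_{k_0<k<k_1}I_k=J_{k_1}-J_{k_0}=0$. So some $I_k$ in this range is negative, which proves property 3. ∎

## E Proof of Theorem 4.5

We prove sufficiency under weaker conditions on $\lambda$.

**Theorem E.1 (Formal).** *Let $\lambda\le1$. The following hold with or without local expansion.*

*(a) Use greedy completions. Suppose $\lambda>0$, $4M\beta\le\Delta$, and the hints contain the $n$-staircase from $H$ with $n>\frac{2\log(1/\lambda)}{\eta\Delta}$. Then the final greedy policy reaches a correct leaf.*

*(b) Use greedy completions. The same conclusion holds if $\lambda\ge0$, $4M\beta\le\Delta$, and the hints are exactly the $n$-staircase from $H-1$ with $n>\frac{4M}{\eta\Delta}$.*

*(c) Use sampled completions on a problem with one correct leaf. Let $\delta\in(0,1)$ and $Y=\log(H^2T/\delta)$. Suppose $\lambda>0$, $2\beta(L+Y)\le\Delta$, and the hints contain the $n$-staircase from $H$ with $n\ge\frac{2(Y+\log(1/\lambda))}{\eta\Delta}$. Then with probability at least $1-\delta$, the policy $\pi^{(T)}$ has pass@1 at least $1-\delta$.*

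Theorem 4.5(i) follows from (a) and (c) with $\delta=0.1$, because then $Y\le\log(1/\lambda)$ and $2M\le L$. Corollary 4.6 is (b) with $n=1$. On the problem of Theorem 4.3, part (c) with $\eta=1$ and $\beta=H^{-3}$, together with Lemma E.3, gives $O(H^2\log H)$ iterations.

Fix one occurrence of the staircase. Let $t_h$ be the time just after its last letter $h$, and put $t_H=0$ in (b). In (a) and (c), iteration $t_{h+1}-1$ has hint length $h+1$. So Lemma 3.1 gives
$$x_h(a)\ge y_h\ge\log\lambda\qquad\text{at time }t_{h+1}.\tag{10}$$

We use one elementary recursion. Suppose each expansion maps a quantity $z$ to at least $(1-\lambda)z+\eta\Delta/2$, and no other step lowers it. Since $(1-\lambda)z\ge\min\{z,0\}$, after at least $n\ge1$ expansions from a starting value $z_0$,
$$z\ge\min\{z_0+n\eta\Delta/2,\ \eta\Delta/2\}.\tag{11}$$

### E.1 Greedy Completions

Call a node *solved* if the greedy path from it ends at a correct leaf. Suppose $s$ is expanded, its child under $b$ is solved, and its child under $a$ is not. By (1), the difference $z=\theta(s,b)-\theta(s,a)$ becomes at least
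$$(1-\lambda)z-2M\lambda+\eta\Delta\ge(1-\lambda)z+\eta\Delta/2.\tag{12}$$

**Lemma E.2.** *If $s$ and all hint nodes below it are solved at time $t$, then $s$ is solved at time $t+1$. In particular, a solved node off the hint path stays solved.*

*Proof.* We use induction from the leaves, where the claim is trivial. Every solved child of $s$ satisfies the hypothesis, so it stays solved. It suffices to show that the new greedy action at $s$ leads to a child that was solved at time $t$.

Let $b$ be the old greedy action. If $s$ is not updated, the greedy action is still $b$. After a supervised step it is $b$ or the hint action, and both have solved children. After an expansion, (12) with $z\ge0$ shows that $b$ strictly beats every action with an unsolved child. ∎

We now show, by downward induction on $h$, that $s_h^*,\dots,s_H^*$ are solved at all times $t\ge t_h$. The case $h=H$ is trivial.

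Let $a$ be an action at $s_h^*$ whose child is unsolved at time $t_h$. Then $a\ne a_h^*$, and by Lemma E.2 this child was unsolved at all earlier times. Between $t_{h+1}$ and $t_h$, the node $s_h^*$ is expanded at least $n$ times, and (12) applies to $x_h(a)$ each time. Supervised steps only raise $x_h(a)$.

In (a), $x_h(a)$ starts this period at or above $\log\lambda$, by (10). In (b), it starts at or above $-2M$, since the node has not yet been expanded. In both cases (11) gives $x_h(a)>0$ at time $t_h$, so $a$ is not greedy. Thus $s_h^*$ is solved at time $t_h$, and it stays solved by Lemma E.2. This proves (a) and (b).

### E.2 Sampled Completions

Call a completion *unlucky* if it starts at some $s_{h+1}^*$ while $y_j\ge Y$ for all $h<j<H$, and yet it misses $s_H^*$. This has conditional probability at most $He^{-Y}$. At most $HT$ completions start at hint nodes, so with probability at least $1-\delta$ none is unlucky.

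On that event, we show by downward induction that $y_h\ge Y$ at all times $t\ge t_h$. From time $t_{h+1}$ on, every completion from $s_{h+1}^*$ is correct. Completions from its siblings are incorrect, because the correct leaf is unique. So an expansion of $s_h^*$ gives new margins
$$x_h'(a)\ge(1-\lambda)x_h(a)+\lambda x_h^{\rm ref}(a)+\eta\Delta.$$
By Hölder's inequality,
$$e^{-y_h'}\le e^{-\eta\Delta}\sum_{a\ne a_h^*}e^{-(1-\lambda)x_h(a)}e^{-\lambda x_h^{\rm ref}(a)}\le e^{-\eta\Delta}e^{-(1-\lambda)y_h}e^{-\lambda y_h^{\rm ref}}.$$
Since $y_h^{\rm ref}\ge-L$ and $\lambda(L+Y)\le\eta\Delta/2$, this yields
$$y_h'-Y\ge(1-\lambda)(y_h-Y)+\eta\Delta/2.$$
Now (10) and (11), applied to $z=y_h-Y$, complete the induction. At time $T$, pass@1 is at least $1-He^{-Y}\ge1-\delta$. This proves (c). ∎

### E.3 Necessity of a Staircase

We prove Theorem 4.5(ii). Let $W=\frac16\log(1/\lambda)$, so that $e^{-W}\le1/(10BH^2T)$. Give reward 1 to $s_H^*$ and $1-\Delta$ to every other leaf. Set $\theta^{\rm ref}(s_h^*,a_h^*)=-3W$ for each $h$, and set all other logits to 0.

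The quantity $z=x_h+3W$ starts at 0. An expansion maps it to $(1-\lambda)z$, plus $\eta\Delta$ if the expansion is rewarded. Supervised steps raise it. Hence $z\ge0$ throughout, and a supervised step adds at most
$$\lambda Be^{3W}=B\sqrt\lambda\le1/T.$$

Let $n=\lceil\nu/6\rceil=\lceil W/(\eta\Delta)\rceil$. A node with fewer than $n$ rewarded expansions has $z\le W+1\le2W$, so it is closed.

Apply Lemma C.1 with $h_0=0$. If the hints do not contain the $n$-staircase from $H-1$, then the root stays closed through time $T$ in the forced process. By (3), the true process agrees with it with probability at least $0.9$. A closed root gives pass@1 at most $e^{-W}\le0.1$ under sampling, and $0$ under greedy decoding. ∎

### E.4 Waiting for a Staircase

The cosine-binomial schedule draws the hint at iteration $t$ independently from $\mathrm{Bin}(H,p_t)$, where $p_t=\frac12\big(1+\cos\frac{\pi(t+1)}T\big)$. In this subsection $\pi$ is the circle constant.

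**Lemma E.3.** *Let $H\ge2$, $n\ge1$ and $\delta\in(0,1)$.*

*(a) Uniform hints contain the $n$-staircase from $H$ with probability at least $1-\delta$ if $T\ge(H+1)\big(2n(H+1)+8\log\frac1\delta\big)$. They contain the one from $H-1$ with probability at most $0.1$ if $T\le nH^2/10$.*

*(b) Cosine-binomial hints contain the $n$-staircase from $H$ with probability at least $1-\delta$ if $T\ge C_0H^{3/2}\big(n+\log\frac H\delta\big)$, where $C_0$ is an absolute constant. They contain the one from $H-1$ with probability at most $0.1$ if $T\le nH^{3/2}/30$.*

*Proof.* Part (a) follows from (4), by the Chernoff bound and Markov's inequality respectively.

For (b), let $0<h<H$ and $r=h/H$. We use the standard estimate (MacWilliams and Sloane, 1977, Chapter 10)
$$\frac1{\sqrt{8Hr(1-r)}}\le\binom Hhr^h(1-r)^{H-h}\le\frac1{\sqrt{2\pi Hr(1-r)}}.$$
The probability $\Pr(\mathrm{Bin}(H,p)=h)$ equals the middle term times $e^{-H\,\mathrm{kl}(r\|p)}$, where $\mathrm{kl}$ is the divergence between Bernoulli laws.

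*Sufficiency.* If $|Hp-h|<1/2$, then $H\,\mathrm{kl}(r\|p)\le\frac{(h-Hp)^2}{Hp(1-p)}\le1$. So the probability of drawing $h$ is at least $1/(4\sqrt H)$. For $h\in\{0,H\}$, the same condition makes it at least $1/2$.

The windows $\{t:|Hp_t-h|<1/2\}$ are disjoint and occur in descending order of $h$. Since $Hp_t$ has slope at most $\pi H/(2T)$ in absolute value, each window contains at least $T/(\pi H)-2$ iterations. For large enough $C_0$, the expected number of copies of $h$ in its window is at least $2n+8\log\frac{H+1}\delta$. The Chernoff bound and a union bound give $n$ copies in every window.

*Necessity.* If $H/4\le h\le3H/4$, the probability of drawing $h$ is at most $1/\sqrt H$ for every $p$. The letters in this range form a subword of the staircase of length at least $nH/3$. A left-to-right scan matches at most $T/\sqrt H$ of them in expectation, and Markov's inequality finishes the proof. ∎

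A descending schedule is itself a staircase, which gives the last row of the table in Section 4.
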